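\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.54cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\Ib}{|\bar{\mathcal I}|}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\EFPR}{\mathrm{EFPR}}
\newcommand{\QL}{\widehat{\mathrm{QL}}_n}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\textbf{\large A short proof of asymptotic optimality for quantile
model averaging with nonignorable nonresponse}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the asymptotic optimality of the semiparametric model
averaging estimator of Xiong, Deng and Wang (2025). The imputed check loss is
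shown to approximate the prediction risk with vanishing relative error,
simultaneously over all coefficient vectors. No analysis of the candidate
estimators is then needed. The conclusion holds, with an explicit rate, for any
number of candidates fitted in any way. The original statement needs a
correction: one of its conditions cannot be satisfied, and two requirements on
the kernel smoother are left implicit. We remove the former, state the latter,
and show by example that they cannot be omitted.

\section{Introduction}

A model averaging procedure is asymptotically optimal if its risk is equivalent
to that of the best weighted combination of the candidates (Hansen 2007). For
quantile regression with complete data, this property was established by Lu and
Su (2015), Wang et al.\ (2023) and Gu et al.\ (2025), among others.

When responses are missing not at random (MNAR), the loss of each nonrespondent
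has to be recovered from the respondents. Kernel imputation (Cheng 1994) can be
adapted to this purpose by exponential tilting (Kim and Yu 2011). Xiong, Deng and
Wang (2025), hereafter XDW, built a semiparametric model averaging (SMA)
criterion on this device. Their main result, Theorem 2, is its asymptotic
optimality.

The usual route to such a result passes through pseudo-true parameters. One
shows that all candidate estimators are uniformly close to their limits, and
then studies the criterion at the limits. XDW precede their theorem by an
analysis of the estimated response mechanism and an exponential inequality for
the candidates, and arrive at a remainder with five terms. The general theories
of Gu et al.\ (2025), Wan et al.\ (2025) and Yu et al.\ (2026), which concern
complete data, also assume or prove uniform convergence of the candidates.

Our objective is to remove this step. Let $L(\bb)$ be the prediction risk of a
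coefficient vector and $\hat L(\bb)$ its imputed empirical version. We prove that
\begin{equation}
\epsilon_n:=\sup_{\bb\in\mathbb R^p}\left|\frac{\hat L(\bb)}{L(\bb)}-1\right|=o_p(1),
\label{eq:key}
\end{equation}
from which optimality follows in one line. Three elementary facts give
(\ref{eq:key}). The check loss is homogeneous, so a bound on the unit ball
controls every $\bb$. A bounded density makes the risk dominate the size of the
residual. The check loss is Lipschitz, so the imputation error has a bound that
does not depend on the prediction. Apart from the symmetrization and contraction
inequalities, the proof needs only moment calculations of order at most four. It
uses no covering argument, exponential inequality or expansion of the risk.

The ingredients have precedents. Relative-error approximation of the check loss
on a whole subspace is the principle behind row sampling for quantile regression
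(Yang et al.\ 2013). Wan et al.\ (2025) used Rademacher averages for model
averaging with Lipschitz losses. Controlling all Lipschitz functions by an
integral of distribution functions is the standard treatment of the Wasserstein
distance on the line (Bobkov and Ledoux 2019), and Dombry et al.\ (2023) applied
it to local averaging. Our contribution is to combine these ideas so that the
candidates drop out of the argument.

Two points should be made about the relation to XDW's statement. First, its
hypotheses are contradictory as printed, and once the contradiction is removed
the statement is false without some requirement on the smoother (Section 4.1).
We prove it under part of the original conditions together with two such
requirements. Second, XDW leave their five remainder terms to be defined in an
online supplement, which was not available to us. We therefore give our own
explicit remainder and do not compare the two term by term.

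The paper proceeds as follows. Section 2 recalls the model and the estimator.
Section 3 states three lemmas and the theorem. Section 4 discusses the smoother,
larger dimensions and the weights. Appendix A contains the whole proof of the
theorem, and Appendix B the proofs for Section 4.

\section{Model and SMA estimator}

\subsection{Model specification}

Let $(\bx_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(\bx,y,r)$, where
$\bx$ has support $\mathcal X\subset\mathbb R^p$ and $y_i$ is recorded only if
$r_i=1$. Both $p$ and the distribution may depend on $n$. For a fixed
$\tau\in(0,1)$, the model is
\begin{equation}
Q_\tau(y|\bx)=\bb_0^\top\bx,\qquad
\Pr(r=1|\bx,y)=\frac{1}{1+\exp(\varphi_0+\bm\varphi^\top\bx+\gamma_0y)}.
\label{eq:model}
\end{equation}
With the check loss $\rho_\tau(t)=t\{\tau-I(t\le0)\}$, define
$$
e_{\bb}=y-\bb^\top\bx,\qquad L(\bb)=E\rho_\tau(e_{\bb}),\qquad
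M(\bx,t)=E\{\rho_\tau(y-t)|\bx,r=0\}.
$$
We write $E_1$ and $E_0$ for expectations given $r=1$ and $r=0$, $f_1$ for the
density of $\bx$ given $r=1$, and $\|\xi\|_k=(E|\xi|^k)^{1/k}$. The constants $C$
and those implied by $\lesssim$ do not depend on $n$ or $p$.

\subsection{Weighting criterion}

Let $\hat\gamma$ estimate $\gamma_0$, and let $K_h(\cdot)=K(\cdot/h)$ for a
kernel $K$, which may take negative values. The imputed loss of a nonrespondent
and the resulting empirical risk are
\begin{align}
\hat M_i(t)&=\frac{\sum_{j}r_jK_h(\bx_j-\bx_i)e^{\hat\gamma y_j}\rho_\tau(y_j-t)}
{\sum_{j}r_jK_h(\bx_j-\bx_i)e^{\hat\gamma y_j}},\label{eq:Mhat}\\
\hat L(\bb)&=n^{-1}\sum_{i=1}^n\left\{r_i\rho_\tau(y_i-\bb^\top\bx_i)
+(1-r_i)\hat M_i(\bb^\top\bx_i)\right\}.\label{eq:Lhat}
\end{align}
XDW define the imputed term of their weighting criterion conditionally on
$\bx_i$, although their kernel formula carries a free model index. We follow the
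definition and smooth on $\bx_i$.

For $m=1,\dots,S_2$, let $\hat\bb^{(m)}\in\mathbb R^p$ be an estimator supported
on $\mathcal I_m\subset\{1,\dots,p\}$. XDW obtain it by minimizing an imputed
loss within the $m$-th model; here it may be any function of the data. Put
$\Ib=\max_m|\mathcal I_m|$ and $\hat\bb(\bw)=\sum_mw_m\hat\bb^{(m)}$. The SMA
weight $\hat\bw$ minimizes
$$
\QL(\bw)=\hat L\big(\hat\bb(\bw)\big)+\frac{\phi_n}{n}\sum_{m=1}^{S_2}w_m|\mathcal I_m|
$$
over $\mathcal H_2=\{\bw\in[0,1]^{S_2}:\sum_mw_m=1\}$, where $\phi_n\ge0$. The
final prediction risk at a new observation is $\FPR(\bw)=L(\hat\bb(\bw))$.

\section{Asymptotic behaviors}

We use the following conditions.
\begin{enumerate}
\item[(C1)] $f_1\lesssim1$, $f_{y|\bx}\lesssim1$, $\Pr(r=1)\gtrsim1$ and
$Ey^2+\max_jEx_j^2\lesssim1$.
\item[(C2)] $\int K=1$, $\sup|K|+\int|K|\lesssim1$, $h\to0$ and
$\sqrt n\,h^p\to\infty$.
\item[(C3)] For a fixed $\delta\in(0,1]$, the variable
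$G=\exp(\gamma_0y+3\delta|y|)$ satisfies $E_1(G^4|\bx)f_1(\bx)\lesssim1$ on
$\mathcal X$.
\item[(C4)] $\hat\gamma-\gamma_0=o_p(1)$ and $\phi_n\Ib=o(n)$.
\end{enumerate}

All four are taken from the hypotheses of XDW, whose bounds, including those on
$K$, we read as uniform in $n$. Condition (C1) is part of their (A2), (A4), (A5),
(A7) and (B3), and (C2) is part of (A3) and (A6). Condition (C3) follows from
(A2) and (A4), with the free parameter $\gamma$ in (A4) ranging over a
neighborhood of $\gamma_0$. Condition (C4) is part of (B4) and (B6). In
particular, consistency of $\hat\gamma$ is a hypothesis of the original theorem
as well.

The two requirements on the smoother concern the population version of
(\ref{eq:Mhat}). For a fixed $\bx\in\mathcal X$ and a function $g$ on
$\mathbb R$, let
$$
T_j(\bx,g)=h^{-p}r_jK_h(\bx_j-\bx)e^{\gamma_0y_j}g(y_j),\quad
A_{\bx}g=ET_1(\bx,g),\quad
M_h(\bx,t)=\frac{A_{\bx}\rho_\tau(\cdot-t)}{A_{\bx}1}.
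$$
\begin{enumerate}
\item[(K1)] $\inf_{\bx\in\mathcal X}A_{\bx}1\gtrsim1$.
\item[(K2)] The smoothing bias
$b_n=E\{(1-r)\sup_t|M_h(\bx,t)-M(\bx,t)|\}$ tends to $0$.
\end{enumerate}

Both are deterministic, and neither involves the candidates or the weights.
Section 4.1 shows that (K2) is automatic when the distribution and the kernel do
not vary with $n$.

The first lemma separates the sampling error from the imputation error
$$
\Delta_n=n^{-1}\sum_{i=1}^n(1-r_i)\sup_{t\in\mathbb R}|\hat M_i(t)-M(\bx_i,t)|.
$$

\begin{lemma}\label{lem:sample}
Suppose that $y$ and the $x_j$ are square integrable. For each
$J\subset\{1,\dots,p\}$ there is a random variable $Z_n\ge0$ with
$EZ_n\le4\sqrt{(|J|+1)/n}$ such that, for all $\bb$ supported on $J$,
$$
|\hat L(\bb)-L(\bb)|\le\Delta_n+Z_n\|e_{\bb}\|_2 .
$$
\end{lemma}

The second lemma turns this into a relative bound, and the third controls
$\Delta_n$.

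\begin{lemma}\label{lem:risk}
Under {\em(C1)}, for all $\bb\in\mathbb R^p$, $L(\bb)\gtrsim1$ and
$\|e_{\bb}\|_2\le C^pL(\bb)$.
\end{lemma}

\begin{lemma}\label{lem:impute}
Under {\em(C1)--(C4)} and {\em(K1)}, the denominators in {\em(\ref{eq:Mhat})} are
positive for all nonrespondents with probability tending to one, and
$\Delta_n=O_p(R_n)$, where
$$
R_n=(nh^p)^{-1/2}+|\hat\gamma-\gamma_0|+b_n .
$$
\end{lemma}

The factor $C^p$ in Lemma \ref{lem:risk} is crude but costs nothing. Since
$h\to0$, it is smaller than the factor $h^{-p/2}$ already present in $R_n$.

\begin{theorem}[Asymptotic optimality]\label{thm:main}
Under {\em(C1)--(C4)} and {\em(K1)--(K2)}, we have $\epsilon_n=O_p(R_n)$.
Consequently, for any number of candidates and any estimators $\hat\bb^{(m)}$,
\begin{equation}
\frac{\FPR(\hat\bw)}{\inf_{\bw\in\mathcal H_2}\FPR(\bw)}
=1+O_p\left(R_n+n^{-1}\phi_n\Ib\right)=1+o_p(1).
\label{eq:opt}
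\end{equation}
\end{theorem}

Theorem \ref{thm:main} does not use XDW's conditions (A1), (A8), (A9), (B1),
(B2), (B4)(ii), (B5) or (B6)(i)--(ii). Thus it needs no compact parameter sets,
no eigenvalue condition and no bound on $S_2$. Its sampling term $(nh^p)^{-1/2}$
is $o(n^{-1/4})$. For comparison, XDW's Lemma 2 controls the candidates at the
radius $t_n=\Ib^{\kappa_1}n^{-\kappa_2}$, and their (B6)(i) forces
$n^{1/4}t_n\to\infty$.

XDW's corollary for the excess risk $\EFPR(\bw)=\FPR(\bw)-L(\bb_0)$ follows at
once.

\begin{corollary}\label{cor:excess}
Let $\zeta_n=\inf_{\bw\in\mathcal H_2}\EFPR(\bw)$. Under the conditions of
Theorem {\em\ref{thm:main}}, if $\zeta_n^{-1}(R_n+n^{-1}\phi_n\Ib)=o_p(1)$, then
$\EFPR(\hat\bw)/\zeta_n=1+o_p(1)$.
\end{corollary}

\section{Further discussion}

Nothing in this section is needed for the proof of Theorem \ref{thm:main}.

\subsection{Conditions on the smoother}

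XDW's Theorem 2 assumes that one candidate for the response mechanism is correct.
The smallest Kullback--Leibler loss $\xi_n$ among mixtures of these candidates is
then zero, whereas their (A8) requires $n^{1/2}\xi_n^{-1}\to0$. So (A8) has to be
deleted for the theorem to have content. XDW regard the convergence of the kernel
estimator as a consequence of (A1)--(A6). These conditions, however, do not
restrict how the kernel meets the support, or how the law of $y$ varies with
$\bx$.

\begin{proposition}\label{prop:example}
There are examples satisfying {\em(\ref{eq:model})}, {\em(C1)--(C4)}, and XDW's
{\em(A1)--(A7)} and {\em(B1)--(B6)}, with $\hat\gamma=\gamma_0$, in which
{\em(i)} {\em(K1)} fails and every ratio {\em(\ref{eq:Mhat})} is $0/0$;
{\em(ii)} {\em(K1)} holds but the risk ratio in {\em(\ref{eq:opt})} does not tend
to $1$.
\end{proposition}

Hence neither requirement can be dropped. Both hold in ordinary situations. Put
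$D(\bx)=\Pr(r=1)f_1(\bx)E_1(e^{\gamma_0y}|\bx)$, so that
$A_{\bx}1=\int K(\bu)D(\bx+h\bu)\dd\bu$. If the distribution and $K$ are fixed,
and $D$ is positive and continuous on a compact $\mathcal X$, then uniformly on
$\mathcal X$,
$$
A_{\bx}1=D(\bx)\int K(\bu)I(\bx+h\bu\in\mathcal X)\dd\bu+o(1).
$$
In this case (K1) only asks that the kernel keep some mass inside the support.
For the bias we have the following result.

\begin{lemma}\label{lem:bias}
Assume {\em(C1)--(C3)} and {\em(K1)}.
{\em(i)} If $K$ and the law of $(\bx,y,r)$ do not depend on $n$, then $b_n\to0$.
{\em(ii)} If $M(\cdot,t)$ is $\lambda_n$-Lipschitz on $\mathcal X$ for every $t$,
then $b_n\lesssim\lambda_nh\int\|\bu\|\,|K(\bu)|\dd\bu$.
\end{lemma}

\subsection{Larger dimensions}

XDW's bandwidth condition (A6), like (C2), forces $p=o(\log n)$. In practice they
reduce the dimension before smoothing, and they discuss candidates of polynomial
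size. The same argument covers that regime, given a consistent imputation. Let
$\underline c$ be the least eigenvalue among the second moment matrices of the
candidate covariates, and let $\bb_*^{(m)}$ minimize $L$ over vectors supported
on $\mathcal I_m$.

\begin{proposition}\label{prop:high}
Let $p$ be arbitrary, and let $\hat M_i$ in {\em(\ref{eq:Lhat})} be any imputed
losses with $\Delta_n=o_p(1)$. Suppose that $f_{y|\bx}\lesssim1$,
$Ey^2+\max_jEx_j^4\lesssim1$, $\phi_n\Ib=o(n)$, and
$\hat L(\hat\bb^{(m)})\le\hat L(\bb_*^{(m)})$ for all $m$. If
$a_n=\underline c^{-1}\Ib^{3/2}(S_2/n)^{1/2}\to0$, then {\em(\ref{eq:opt})} holds
with $\Delta_n+a_n$ in place of $R_n$.
\end{proposition}

XDW's (B6)(i)--(ii) say that $\Ib/(\underline c\sqrt n)=o(t_n^2)$ and
$S_2\Ib\lesssim t_n^{-2}$, and their (B4)(ii) says that $t_n\to0$. Together these
give $a_n=o(t_n)=o(1)$.

\subsection{Consistency of the weights}

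The bound (\ref{eq:key}) also gives parsimony in the sense of Zhang et al.\
(2020). The next result is a variant of XDW's Lemma 4 and Theorem 3, in which
their (B7) is replaced by a separation condition on the excess risk itself.

Call a candidate correct if $\mathcal I_m$ contains the support of $\bb_0$, and
let $u(\bw)$ be the total weight of the incorrect ones. Let $s_*$ be a correct
candidate such that every other correct candidate has at least $g_n\ge1$ more
predictors. Assume $\hat L(\hat\bb^{(s_*)})\le\hat L(\bb_0)$, which holds if this
candidate minimizes $\hat L$ over a set containing $\bb_0$.

\begin{corollary}[Parsimony]\label{cor:pars}
Under the conditions of Theorem {\em\ref{thm:main}}, suppose that with probability
tending to one $\EFPR(\bw)\ge\bar\zeta_nu(\bw)-\eta_n$ on $\mathcal H_2$, where
$\bar\zeta_n>0$ and $\eta_n\ge0$. If
$R_n+\eta_n+n^{-1}\phi_n\Ib=o_p(\bar\zeta_n)$, then $u(\hat\bw)\stackrel{p}{\to}0$.
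If also $n(R_n+\eta_n)=o_p(g_n\phi_n)$, then $\hat w_{s_*}\stackrel{p}{\to}1$.
\end{corollary}

\section*{Conclusion}

The optimality of SMA is a property of its criterion. The imputed check loss has
small relative error at every linear predictor, so it ranks weighted combinations
almost correctly however they were produced. Our rate contains the full pointwise
standard error of the smoother. Averaging over nonrespondents may reduce this
term under additional smoothness, which we have not investigated.

\appendix
\section*{Appendix A. Proofs for Section 3}
\setcounter{section}{1}\setcounter{equation}{0}

We quote one result, the combination of symmetrization and contraction (Ledoux
and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $z_i$ be i.i.d., let
$\sigma_i$ be independent random signs, and let $\mathcal F$ be a pointwise
separable class with an integrable envelope. If $\rho$ is $1$-Lipschitz and
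$\rho(0)=0$, then
\begin{equation}
E\sup_{f\in\mathcal F}\Big|n^{-1}\sum_i\rho(f(z_i))-E\rho(f(z_1))\Big|
\le4E\sup_{f\in\mathcal F}\Big|n^{-1}\sum_i\sigma_if(z_i)\Big|.
\label{eq:contr}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Take $z_i=(\bx_i,y_i)$, $\rho=\rho_\tau$, and let $\mathcal F$ be the $L^2$ unit
ball of the span of $y$ and $x_j$, $j\in J$. Let $Z$ be the supremum on the left
of (\ref{eq:contr}). If $(\psi_k)$ is an orthonormal basis of the span, the
supremum on the right is $[\sum_k\{n^{-1}\sum_i\sigma_i\psi_k(z_i)\}^2]^{1/2}$.
Hence $EZ\le4\sqrt{(|J|+1)/n}$. By positive homogeneity of $\rho_\tau$,
$$
\Big|n^{-1}\sum_i\rho_\tau(y_i-\bb^\top\bx_i)-L(\bb)\Big|\le Z\|e_{\bb}\|_2 .
$$
Take conditional expectations given the observed data
$\mathcal O=(\bx_i,r_i,r_iy_i)_{i\le n}$. This replaces the loss of each
nonrespondent by $M(\bx_i,\bb^\top\bx_i)$, and $Z$ by $Z_n=E(Z|\mathcal O)$. The
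resulting inequality holds almost surely for all rational $\bb$, and so for all
$\bb$ by continuity. Replacing $M$ by $\hat M_i$ costs at most $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
We have $L(\bb)\ge\min(\tau,1-\tau)\|e_{\bb}\|_1$, and $\|e_{\bb}\|_1\gtrsim1$
because $e_{\bb}$ has a bounded density given $\bx$.

Let $\bb\ne\bm0$, let $\beta_k$ be its largest coordinate in absolute value, and
let $B\ge1$ be a constant bounding all $E_1|x_j|$. Given $r=1$, the event
$\sum_j|x_j|\le4Bp$ has probability at least $3/4$. Integrating first in $x_k$,
the part of this set on which $|\bb^\top\bx|\le t|\beta_k|$ has volume at most
$$
2t\,(8Bp)^{p-1}/(p-1)!\le2t(8eB)^p .
$$
Since $f_1\lesssim1$, this part has conditional probability at most $1/4$ for
$t=C^{-p}$ with $C$ large. Thus $\|\bb^\top\bx\|_1\gtrsim C^{-p}|\beta_k|$, while
$\|\bb^\top\bx\|_2\lesssim p|\beta_k|$. After enlarging $C$, we get
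$\|\bb^\top\bx\|_2\le C^p\|\bb^\top\bx\|_1$ for all $\bb$, and so
\begin{equation}
\|e_{\bb}\|_2\le\|y\|_2+C^p\big(\|y\|_1+\|e_{\bb}\|_1\big)\lesssim C^pL(\bb).
\label{eq:norms}
\end{equation}
Enlarging $C$ once more absorbs the implied constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impute}]
Put $v_n=(nh^p)^{-1/2}$, $A_i=A_{\bx_i}$ and
$\hat A_ig=(n-1)^{-1}\sum_{j\ne i}T_j(\bx_i,g)$. If $|g(y)|\le e^{3\delta|y|}$,
then (C1)--(C3) and $G^k\le1+G^4$ give, for $k=1,2,4$,
$$
E|T_1(\bx,g)|^k\le h^{-pk}\int|K_h(\bx'-\bx)|^kE_1(G^k|\bx')f_1(\bx')\dd\bx'
\lesssim h^{-p(k-1)} .
$$
Given $\bx_i$, the variable $(\hat A_i-A_i)g$ is a centered i.i.d.\ average, so
its fourth moment is $\lesssim(nh^p)^{-2}+(nh^p)^{-3}$. Therefore
\begin{equation}
|A_ig|\lesssim1\quad\text{and}\quad\|(\hat A_i-A_i)g\|_4\lesssim v_n
\qquad\text{whenever }|g(y)|\le e^{3\delta|y|}.
\label{eq:moment}
\end{equation}

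Let $\mathcal G$ be the class of locally Lipschitz $g$ with $|g(0)|\le1$ and
$|g'(s)|\le e^{2\delta|s|}$ almost everywhere. Write
$g(y)=g(0)+\int g'(s)\chi_s(y)\dd s$, where $\chi_s(y)=I(0<s<y)-I(y<s<0)$. Then
$$
\sup_{g\in\mathcal G}|(\hat A_i-A_i)g|\le
V_i:=|(\hat A_i-A_i)1|+\int e^{2\delta|s|}|(\hat A_i-A_i)\chi_s|\dd s .
$$
As $|\chi_s(y)|\le e^{-3\delta|s|}e^{3\delta|y|}$, Minkowski's inequality and
(\ref{eq:moment}) give $\|V_i\|_4\lesssim v_n$. Hence $n^{-1}\sum_iV_i=O_p(v_n)$,
and $E\max_iV_i^4\lesssim nv_n^4=(\sqrt n\,h^p)^{-2}\to0$.

Let $d=\hat\gamma-\gamma_0$. By (C4) we may assume $|d|\le\delta$. The function
$\ell_t(y)=\rho_\tau(y-t)-\rho_\tau(-t)$ is $1$-Lipschitz and vanishes at $0$.
So for $g=1$ and for every $g=\ell_t$, we have $e^{dy}g\in\mathcal G$ and
$|(e^{dy}-1)g(y)|\lesssim|d|e^{3\delta|y|}$. By (\ref{eq:moment}),
\begin{equation}
|\hat A_i(e^{dy}g)-A_ig|\le V_i+C|d|,\qquad|A_ig|\lesssim1 .
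\label{eq:numden}
\end{equation}
Taking $g=1$ and using (K1), we see that $\min_i\hat A_i(e^{dy})$ exceeds a
positive constant with probability tending to one. When $r_i=0$, the term $j=i$
is absent from (\ref{eq:Mhat}). On the event just described,
(\ref{eq:numden}) therefore gives
$$
\sup_t|\hat M_i(t)-M_h(\bx_i,t)|
=\sup_t\left|\frac{\hat A_i(e^{dy}\ell_t)}{\hat A_i(e^{dy})}
-\frac{A_i\ell_t}{A_i1}\right|\lesssim V_i+|d| .
$$
Averaging over $i$,
\begin{equation}
n^{-1}\sum_i(1-r_i)\sup_t|\hat M_i(t)-M_h(\bx_i,t)|=O_p(v_n+|d|).
\label{eq:stoch}
\end{equation}
Replacing $M_h$ by $M$ adds a nonnegative term with expectation $b_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:sample} and \ref{lem:risk}, with $J=\{1,\dots,p\}$, give
$\epsilon_n\lesssim\Delta_n+C^pZ_n$. Since $h\to0$, eventually
$C^p\sqrt{p+1}\le(2C)^p\le h^{-p/2}$. Lemma \ref{lem:impute} now yields
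$\epsilon_n=O_p(R_n)$, and $R_n=o_p(1)$ by (C2), (C4) and (K2). For every
$\bw\in\mathcal H_2$,
\begin{equation}
(1-\epsilon_n)\FPR(\hat\bw)\le\QL(\hat\bw)\le\QL(\bw)
\le(1+\epsilon_n)\FPR(\bw)+n^{-1}\phi_n\Ib .
\label{eq:basic}
\end{equation}
Take the infimum over $\bw$ and divide by $\inf_{\bw}\FPR(\bw)\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:excess}]
By (\ref{eq:opt}),
$\EFPR(\hat\bw)-\zeta_n=O_p(R_n+n^{-1}\phi_n\Ib)\{\zeta_n+L(\bb_0)\}$. Divide by
$\zeta_n$ and use $L(\bb_0)\le L(\bm0)\lesssim1$.
\end{proof}

\section*{Appendix B. Proofs for Section 4}
\setcounter{section}{2}\setcounter{equation}{0}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Take $p=1$, $\tau=1/2$, $\phi_n=\log n$, $N=\lfloor n^{1/11}\rfloor$ and
$h=1/(10N)$. Let $K$ be a smooth even kernel of order four, supported in
$1\le|u|\le5$ and equal to $1$ on $2\le|u|\le4$. Its moments can be arranged by
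adjusting it on $4<|u|<5$. Put
$$
\mathcal X_1=\bigcup_{l=0}^{N-1}[10lh,\,10lh+h],\qquad\mathcal X_2=\mathcal X_1+3h .
$$
Given $x\in\mathcal X_a$, let $y$ have density $1/2$ on $[-1,0]$ and $1/(2a)$ on
$(0,a]$, so that $\beta_0=0$. Let $\Pr(r=1|x,y)=1/(1+e^y)$, and take $\{1\}$ as
the parameter set for $\gamma$. Then $\hat\gamma=\gamma_0$, and the first-stage
tuning condition (A9) is immaterial. Two candidates, both with index set $\{1\}$,
minimize $\hat L$ over $\{0\}$ and over $[-1,1]$.

In both designs below, $x$ and $y$ are bounded, $Ex^2\to1/3$, and all densities
are bounded above and below on their supports. Also $\sqrt n\,h^5\asymp n^{1/22}$
and $\sqrt n\,h^8\to0$. Hence the listed conditions hold, with $k=2$, $m=v=4$,
$\kappa_1=1$ and $\kappa_2=1/5$ in XDW's notation.

(i) Let $x$ be uniform on $\mathcal X_1$. Any two sample points are at distance
at most $h$ or at least $9h$, so all kernel weights vanish.

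(ii) Let $x$ be uniform on $\mathcal X_1\cup\mathcal X_2$. Put
$q_a=\Pr(r=0|x\in\mathcal X_a)$ and $q_-=\Pr(r=0,y\le0|x\in\mathcal X_a)$. Then
$q_1<q_2$, and $q_-$ does not depend on $a$. The kernel centered at
$x\in\mathcal X_a$ equals $1$ on the nearest interval of $\mathcal X_{3-a}$ and
vanishes on the rest of the support. Thus $A_x1=5q_{3-a}$, so (K1) holds, and
$M_h(x,\cdot)$ is the expected loss of a nonrespondent of the \emph{other} type.

Let $y^\dagger$ equal $y$ if $r=1$, and otherwise be drawn from the nonrespondent
law of the other type. Then
$$
\Pr(y^\dagger\le0)=\frac12+\frac{q_-}{2}\left(\frac{q_1}{q_2}+\frac{q_2}{q_1}-2\right)>\frac12 .
$$
Let $U$ be an independent uniform variable on $[0,1]$. By (\ref{eq:stoch}), the
law of large numbers and the Lipschitz property of $\rho_\tau$, the function
$\hat L(\beta)$ converges in probability to $E\rho_\tau(y^\dagger-\beta U)$,
uniformly on $[-1,1]$. This limit has derivative
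$\{\Pr(y^\dagger\le0)-1/2\}/2>0$ at $0$. The penalty is constant in $\bw$, so
$\hat\beta(\hat\bw)$ minimizes $\hat L$ on $[-1,1]$, and it stays away from $0$
with probability tending to one. On the other hand, $L(\beta)$ converges
uniformly on $[-1,1]$ to $E\rho_\tau(y-\beta U)$, whose unique minimizer is the
first candidate $0$. The risk ratio therefore stays away from $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $\psi(\bx,y)$ be $e^{\gamma_0y}$ times the density of $(\bx,y)$ on the event
$\{r=1\}$, and let $\psi_h(\bx,y)=\int K(\bu)\psi(\bx+h\bu,y)\dd\bu$. Then
$A_{\bx}g=\int g\psi_h\dd y$ and $D(\bx)=\int\psi\dd y$. By (\ref{eq:model}),
$\psi(\bx,\cdot)/D(\bx)$ is the density of $y$ given $\bx$ and $r=0$. By (C1) and
(C3), $\int(1+|y|)\psi\dd y\lesssim1$.

(i) The function $\omega_h(\bx)=\int(1+|y|)|\psi_h-\psi|\dd y$ is bounded. By
continuity of translations in $L^1$, it tends to $0$ in $L^1$ on every ball. As
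$\bx$ has a density, $\omega_h(\bx)\to0$ in probability. Comparing the ratios
$\int\ell_t\psi_h\dd y/\int\psi_h\dd y$ and $\int\ell_t\psi\dd y/\int\psi\dd y$,
and using (K1) and $|\ell_t(y)|\le|y|$, we obtain
$$
\sup_t|M_h(\bx,t)-M(\bx,t)|\lesssim\omega_h(\bx)\{1+E_0(|y|\mid\bx)\}.
$$
Dominated convergence gives $b_n\to0$.

(ii) Use $D\lesssim1$ and (K1) in the identity
$$
M_h(\bx,t)-M(\bx,t)=\frac1{A_{\bx}1}\int K(\bu)D(\bx+h\bu)\{M(\bx+h\bu,t)-M(\bx,t)\}\dd\bu,
$$
whose integrand vanishes when $\bx+h\bu\notin\mathcal X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
Put $\Lambda=\Ib/\underline c\gtrsim1$. If $f=\bb^\top\bx$ with $\bb$ supported on
one $\mathcal I_m$, then $\|f\|_4\lesssim\sum_j|\beta_j|\le\Lambda^{1/2}\|f\|_2$.
H\"older's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ gives
$\|f\|_2\lesssim\Lambda\|f\|_1$. We still have $L\gtrsim1$, so as in
(\ref{eq:norms}), $\|e_{\bb}\|_2\lesssim\Lambda L(\bb)$ for such $\bb$.

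Apply Lemma \ref{lem:sample} with $J=\bigcup_m\mathcal I_m$, for which
$\Lambda Z_n=O_p(a_n)$. It shows that $\hat L/L\to1$ in probability, uniformly
over all candidate models. Since $L(\bb_*^{(m)})\le L(\bm0)\lesssim1$, it follows
that $\max_mL(\hat\bb^{(m)})=O_p(1)$. By convexity, $\|e_{\bb}\|_2=O_p(\Lambda)$
uniformly over $\bb\in\{\hat\bb(\bw):\bw\in\mathcal H_2\}$. Lemma
\ref{lem:sample} then bounds $|\hat L/L-1|$ on this set by $O_p(\Delta_n+a_n)$,
and we conclude as in (\ref{eq:basic}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pars}]
Write $u=u(\hat\bw)$ and $u'=1-u-\hat w_{s_*}$. Comparing $\hat\bw$ with the
vertex $s_*$ as in (\ref{eq:basic}), and using
$\hat L(\hat\bb^{(s_*)})\le(1+\epsilon_n)L(\bb_0)$, we get
$$
(1-\epsilon_n)\EFPR(\hat\bw)+n^{-1}\phi_n(g_nu'-\Ib u)\le2\epsilon_nL(\bb_0).
$$
With probability tending to one, $\epsilon_n\le1/2$ and
$n^{-1}\phi_n\Ib\le\bar\zeta_n/4$. The separation condition then gives
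$\bar\zeta_nu/4+n^{-1}\phi_ng_nu'=O_p(R_n+\eta_n)$, which proves both claims.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}
261, no.\ 1259.

Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data
missing at random. \emph{J. Amer. Statist. Assoc.} 89, 81--87.

Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional
regression in Wasserstein distance. arXiv:2302.00975.

Gu, D., Liu, Q. and Zhang, X. (2025). Model averaging under flexible loss
functions. arXiv:2501.09924.

Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75,
1175--1189.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals
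with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 106, 157--165.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer, Berlin.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions.
\emph{J. Econometrics} 188, 40--58.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via
cross-validation. arXiv:2506.08451.

Wang, M., Zhang, X., Wan, A. T. K., You, K. and Zou, G. (2023). Jackknife model
averaging for high-dimensional quantile regression. \emph{Biometrics} 79,
178--189.

Xiong, W., Deng, D. and Wang, D. (2025). Semiparametric model averaging for
high-dimensional quantile regression with nonignorable nonresponse.
arXiv:2509.00464.

Yang, J., Meng, X. and Mahoney, M. W. (2013). Quantile regression for large-scale
applications. arXiv:1305.0087.

Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional
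models and scaling law. arXiv:2612.20667.

Zhang, X., Zou, G., Liang, H. and Carroll, R. J. (2020). Parsimonious model
averaging with a diverging number of parameters. \emph{J. Amer. Statist. Assoc.}
115, 972--984.

\endgroup
\end{document}
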